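# Fictitious Play with Random Weights in Convex-Concave Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns noncooperative games with compact convex strategy sets of total dimension $d$, Lipschitz costs, and a convex-concave Nikaidô-Isoda function. In each round, every player responds optimally to an average of past play, with weights that he draws privately and uniformly from the simplex. After $T$ rounds the mean profile has equilibrium gap $O(\sqrt{d\log T/T})$ relative to a Lipschitz scale of the game, in expectation and with high probability. Neither smoothness nor strict convexity is assumed, and each player may break his ties as he likes. When strategies are jointly constrained, joint responses to one common random average approach the normalized equilibria at the same rate.

Thus the exponent $1/2$, which Karlin conjectured for fictitious play and which fails with equal weights, holds up to a logarithm with random weights. At fixed relative accuracy the number of rounds is nearly linear in $d$. No method that sees only best responses can improve on this by more than logarithmic factors.

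*Key words:* Convex-concave games, fictitious play, relaxation method, best response, normalized equilibrium, Nikaidô-Isoda function, Bayesian bootstrap, rate of convergence.

*Math. Subj. Classification:* 90C25, 91A10, 91A26; *JEL Classification:* C63, C72, D83.

## 1. Introduction

A best response is about the least one can ask of a player. It discloses no cost levels and no derivatives. Brown's (1951) fictitious play asks for nothing else: each party keeps responding to the average of what the others have done. Robinson (1951) proved convergence in zero-sum matrix games, but the process can be very slow. For an $m\times n$ matrix, Shapiro (1958) bounded the error after $T$ rounds by a multiple of $T^{-1/(m+n-2)}$. Karlin (1959) conjectured $T^{-1/2}$. Daskalakis and Pan (2014) showed that, with unfavorable tie-breaking, the error can be of order $T^{-1/n}$ in an $n\times n$ game.

The games studied here form a much larger class. A finite set $I$ of players choose a profile $x=(x_i)$ in a convex set $X$, and player $i$ minimizes a cost $L_i(x_i,x_{-i})$. Following Flåm and Ruszczyński [7], we call the game *convex-concave* if, for some numbers $r_i>0$, the Nikaidô-Isoda function

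$$L(x,y):=\sum_{i\in I}r_i\,[L_i(x)-L_i(y_i,x_{-i})] \tag{1}$$

is convex in $x$ and concave in $y$. Instances include convex-concave minimax problems, Cournot markets with affine demand, and lottery contests.

The aim of [7] was to solve such games, with nonsmooth data, by letting each agent repeatedly solve his own problem. The algorithms found there need more than that. A coordinator must evaluate $L$, project onto $X$, and compute subgradients that record how each player's cost reacts to his rivals' moves. No rate of convergence is given. The question taken up below is whether plain best responses suffice, and whether they do so in polynomially many rounds.

They do, after one change to fictitious play: *the equal weights on past profiles are replaced by uniformly random weights*. Suppose the costs are Lipschitz and the profile space has dimension $d$. Then $O(d\,\epsilon^{-2}\log(d/\epsilon))$ rounds reduce the expected equilibrium gap to the fraction $\epsilon$ of a Lipschitz scale defined in Section 2. Without coupling constraints the players act separately, and nobody needs to know $r$. With coupling constraints they respond jointly, and every profile is feasible. The method has no parameters. Moreover, $d$ can be replaced by the number of linear statistics through which the interaction takes place.

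Earlier work is of three kinds. First, deterministic averaging of best responses is known to converge in continuous convex-concave zero-sum games [11] and, under related curvature conditions, in games with more players [10], [27]. With equal weights, the example in [2] excludes any rate whose exponent is independent of dimension. Best-response queries in finite games are studied in [8].

Second, polynomial rates are available when more than best responses can be had. Regret minimization in socially concave games [6] uses cost functions or their gradients. Randomized fictitious play over convex sets [5] samples from Gibbs densities built from cost values. Perturbed-leader methods [4], [9], [13] add noise to the costs themselves.

Third, and closest to this paper, players in *finite* games may respond to a random sample of the past [14]. Li and Tewari [17] proved that, with Bernoulli sampling and $N$ actions, regret is of order $N^2\sqrt T$ up to logarithms. This gives a polynomial rate in zero-sum matrix games. It does not reach the present setting, where there is a continuum of actions and a response to an average profile need not minimize average cost. We know of no earlier polynomial bound in the literature for unregularized best responses in nonsmooth convex-concave games. Li and Tewari also asked whether some sampling scheme attains the optimal regret. As a by-product we show that, among schemes that weight the past without looking at it and break ties uniformly, the best possible order is $\sqrt{NT}$ up to a logarithm.

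Section 2 fixes assumptions and notation. Section 3 states two algorithms, and Section 4 proves their rates. Section 5 gives examples, two of which provide lower bounds.

## 2. Preliminaries

The following is a **standing assumption**. Each $X_i$ is a nonempty compact convex subset of a Euclidean space $\mathbb X_i$. The feasible set $X\subseteq\prod_iX_i$ is nonempty, compact and convex. Each $L_i$ is continuous on $\prod_jX_j$ and convex in $x_i$. We write $\mathbb X:=\prod_i\mathbb X_i$ and $d:=\dim\mathbb X$, and use $|\cdot|$ for the Euclidean norm.

The function (1) is then concave in $y$, and $L(x,x)=0$. So the game is convex-concave as soon as $L(\cdot,y)$ is convex on $X$ for every $y\in X$. Define the *gap*

$$V(x):=\max_{y\in X}L(x,y). \tag{2}$$

It is continuous and nonnegative on $X$, and it is convex when the game is convex-concave. Its zeros are Rosen's (1965) *normalized equilibria*. When $X=\prod_iX_i$, the gap is the $r$-weighted sum of what the players can gain by deviating, and its zeros are the Nash equilibria.

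Rates require a scale. We use seminorms, so that the bounds do not depend on coordinates. The *rank* of a seminorm $\|\cdot\|$ on $\mathbb X$ is the codimension of its null space. Its *diameter* is $\max_{x,x'\in X}\|x-x'\|$.

For separate responses we suppose that each player has a seminorm $\|\cdot\|_i$, of rank $k_i$ and diameter $D_i$, such that

$$\big|[L_i(y_i,x_{-i})-L_i(y_i',x_{-i})]-[L_i(y_i,x'_{-i})-L_i(y_i',x'_{-i})]\big|\le\|x-x'\|_i \tag{3}$$

for all $x,x'\in X$ and $y_i,y_i'\in X_i$. This restricts only the interaction, since terms that depend on $x_i$ alone, or on $x_{-i}$ alone, cancel. For joint responses we suppose that one seminorm, of rank $k$ and diameter $D$, satisfies

$$|L(x,y)-L(x',y)|\le\|x-x'\|\qquad\text{for all }x,x',y\in X. \tag{4}$$

Both conditions hold, with ranks at most $d$, if the costs are Lipschitz. Condition (4) also holds whenever $L$ is finite and convex-concave on a neighborhood of $X\times X$; see [21, Theorem 35.1].

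**Proposition 1.** (On responses to wrong beliefs) *Assume (3), and let $z,z'\in X$. If $y_i$ minimizes $L_i(\cdot,z'_{-i})$ over $X_i$, then*

$$0\le L_i(y_i,z_{-i})-\min_{X_i}L_i(\cdot,z_{-i})\le\|z-z'\|_i\le D_i.$$

**Proof.** Use (3) with $x=z$, $x'=z'$, and $y_i'$ a minimizer of $L_i(\cdot,z_{-i})$. The second bracket is nonpositive. $\square$

Next, consider profiles $x^1,x^2,\ldots\in X$. For positive weights $w=(w_1,w_2,\ldots)$ put

$$W_t:=\sum_{s\le t}w_s,\qquad z^t(w):=\frac1{W_t}\sum_{s\le t}w_sx^s,\qquad \bar x^t:=\frac1t\sum_{s\le t}x^s.$$

The symbol $\mathbb E_w$ denotes integration over independent exponential weights of mean 1, *with the profiles held fixed*. Expectation over the course of play is written $\mathbb E$. The quantity we shall control is the mean gap of a random average,

$$V_t:=\mathbb E_w\,V(z^t(w)).$$

**Proposition 2.** (On random averages) *In a convex-concave game,*

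$$V(\bar x^t)\le V_t\qquad\text{and}\qquad tV_t=\mathbb E_w\big[W_t\,V(z^t(w))\big].$$

**Proof.** The vector $(w_s/W_t)_{s\le t}$ is uniform on the simplex and independent of $W_t$. Hence $\mathbb E_wz^t(w)=\bar x^t$, and Jensen's inequality gives the first claim. The second follows from $\mathbb E_wW_t=t$. $\square$

## 3. Random-weight methods

The first method is meant for games without coupling constraints.

**Algorithm 1** (*Separate responses to private random averages*)

**Initialization:** Take any $x^1\in X=\prod_iX_i$ and set $t:=1$.

**Draw weights:** Each player $i$ draws a vector $\omega^i$ of $t$ independent exponential variables of mean 1. The draws are independent across players and independent of the past.

**Respond:** Each player chooses

$$x_i^{t+1}\in\arg\min\{L_i(y_i,z^t_{-i}(\omega^i)):y_i\in X_i\}.$$

**Continue:** The profile $x^{t+1}$ is observed. Increase $t$ by 1 and draw new weights. $\square$

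The second method allows any feasible set $X$ that meets the standing assumption.

**Algorithm 2** (*Joint response to a common random average*) Start at any $x^1\in X$. At stage $t$, draw a single fresh weight vector $\omega$ as above, and choose

$$x^{t+1}\in\arg\min\Big\{\sum_{i\in I}r_iL_i(y_i,z^t_{-i}(\omega)):y\in X\Big\}.\qquad\square$$

A few **remarks** may help.

- Ties may be broken by any measurable rule. The rule can depend on the whole past and on the responder's own weights, but not on the rivals' current weights. Thus, given the past, $x_i^{t+1}=b_i(\omega^i)$ in Algorithm 1 and $x^{t+1}=b(\omega)$ in Algorithm 2. Here $b_i$ and $b$ select an optimal response for every positive weight vector.
- With equal weights, Algorithm 1 is fictitious play against the mean profile. Algorithm 2 is then the relaxation method of [27] with step sizes $1/(t+1)$.
- The weights are those of Rubin's Bayesian bootstrap [23]. In a matrix game with pure responses, fictitious play responds to the mean of a Dirichlet posterior. Algorithm 1 responds to a draw from it, in the manner of Thompson [26].
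- Algorithm 1 uses neither $r$ nor the seminorms. It behaves identically in any two games that have the same best responses.
- Beliefs never leave the convex hull of past play, and no noise is added to any cost.
- Time is counted in rounds of responses. Forming one belief at stage $t$ takes $O(td)$ arithmetic operations.

## 4. Convergence

The analysis starts from a familiar observation. If $x^{t+1}$ were a best response to the *updated* mean $\bar x^{t+1}$, convexity would give

$$(t+1)V(\bar x^{t+1})\le tL(\bar x^t,x^{t+1})+L(x^{t+1},x^{t+1})\le tV(\bar x^t).$$

This is a discrete form of the Lyapunov argument in [11], and a relative of the "be the leader" inequality [9], [13]. Actual responses lag by one observation, and they may be discontinuous. We shall show that the newest observation can be imitated by changing the old weights, in a way that scarcely alters their distribution.

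The change of weights follows an affine-scaling direction in the sense of Dikin [3]. Its effect is estimated through a second-moment formula for divergences, of a type well known for Gaussian measures [19]. Write $\operatorname{osc}\varphi:=\sup\varphi-\inf\varphi$.

**Lemma 1.** (Transport of exponential weights) *Let $a_1,\ldots,a_t,v\in\mathbb R^m$. For $w\in\mathbb R^t$ put*

$$M(w):=\mathrm{Id}+vv^{\top}+\sum_{s\le t}w_s^2a_sa_s^{\top},\qquad q(w):=\big(v^{\top}M(w)^{-1}v\big)^{1/2}.$$

*There is a diffeomorphism $\Theta$ of the open orthant $\mathbb R^t_{++}$, depending smoothly on $v$, such that:*

*(a) for every bounded measurable $\varphi$,*

$$|\mathbb E_w\varphi(\Theta w)-\mathbb E_w\varphi(w)|\le(\mathbb E_wq^2)^{1/2}\operatorname{osc}\varphi;$$

*(b) for every $w\in\mathbb R^t_{++}$ there are $\gamma\in[0,2q(w)]$ and $\rho\in\mathbb R^m$, with $|\rho|\le2q(w)$, such that*

$$\sum_sw_sa_s+v-\sum_s(\Theta w)_sa_s=\gamma v+\rho.$$

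**Proof.** Define functions of $w$ by

$$p:=M^{-1}v,\qquad c_s:=\langle a_s,p\rangle,\qquad u_s:=w_s^2c_s.$$

Since $M\succeq\mathrm{Id}$, they are smooth on $\mathbb R^t$, and they and their derivatives grow at most polynomially. The equation $Mp=v$ reads

$$p+q^2v+\sum_su_sa_s=v. \tag{5}$$

Taking the inner product with $p$ gives $|p|^2+q^4+\sum_sw_s^2c_s^2=q^2$. Consequently,

$$|p|\le q\le1,\qquad\sum_sw_s^2c_s^2\le\min\{q^2,\tfrac14\}. \tag{6}$$

In particular, $|u_s|\le w_s/2$ on the orthant. In the coordinates $\log w_s$, the equation $\dot w=u(w)$ therefore has a smooth bounded right-hand side. It generates a flow $\Theta_\sigma$ of diffeomorphisms of $\mathbb R^t_{++}$. Set $\Theta:=\Theta_1$.

For $0\le\sigma\le1$ we have $(\Theta_\sigma w)_s\ge e^{-\sigma/2}w_s$. Hence $M(\Theta_\sigma w)\succeq e^{-\sigma}M(w)$ and $q(\Theta_\sigma w)\le2q(w)$. Integrating (5) along the flow, and using (6), yields (b) with

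$$\gamma=\int_0^1q^2(\Theta_\sigma w)\,d\sigma,\qquad\rho=\int_0^1p(\Theta_\sigma w)\,d\sigma.$$

For (a), let $\mu(w):=\exp(-\sum_sw_s)$ and

$$h:=\operatorname{div}(\mu u)/\mu=\sum_s(\partial_su_s-u_s).$$

Differentiating $Mp=v$ gives $\partial_jp=-2w_jc_jM^{-1}a_j$. It follows that

$$\partial_ju_s=2c_jw_sH_{js},\qquad\text{where } H_{js}:=\delta_{js}-w_jw_s\,a_j^{\top}M^{-1}a_s. \tag{7}$$

Let $B$ be the matrix with columns $w_sa_s$. Then $H=\mathrm{Id}-B^{\top}M^{-1}B$ and $BB^{\top}\preceq M$. So $H$ is symmetric with $0\preceq H\preceq\mathrm{Id}$, and each of its rows has length at most 1. By (6) and (7),

$$\sum_{j,s}\partial_ju_s\,\partial_su_j=4\sum_{j,s}(w_jc_j)(w_sc_s)H_{js}^2\le4\sum_jw_j^2c_j^2\sum_sH_{js}^2\le4q^2. \tag{8}$$

Suppose a smooth function $F$ vanishes on $\{w_s=0\}$ and grows at most polynomially, together with its derivatives. Integration by parts then gives $\mathbb E_w[\partial_sF-F]=0$. Apply this first to $F=u_jh$, in the variable $w_j$. Apply it next to $F=u_j\partial_ju_s$, in the variable $w_s$, as (7) permits. The result is

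$$\mathbb E_wh^2=-\mathbb E_w\sum_ju_j\partial_jh=-\mathbb E_w\sum_{j,s}u_j(\partial_s\partial_ju_s-\partial_ju_s)=\mathbb E_w\sum_{j,s}\partial_su_j\,\partial_ju_s.$$

Thus $\mathbb E_wh^2\le4\,\mathbb E_wq^2$ by (8).

Finally, let $\mu_\sigma(w):=\mu(\Theta_\sigma w)\det\nabla\Theta_\sigma(w)$. Liouville's formula gives $\partial_\sigma\mu_\sigma=(h\circ\Theta_\sigma)\mu_\sigma$. After a change of variables,

$$\int|\mu_1-\mu|\le\int_0^1\!\!\int|h\circ\Theta_\sigma|\,\mu_\sigma\,dw\,d\sigma=\mathbb E_w|h|\le2(\mathbb E_wq^2)^{1/2}.$$

The difference in (a) equals $\int(\varphi\circ\Theta)(\mu-\mu_1)$. Since $\mu$ and $\mu_1$ are probability densities, its absolute value is at most $\frac12\operatorname{osc}\varphi\int|\mu_1-\mu|$. $\square$

The number $q$ is large when the new vector points in a direction that the old ones hardly cover. In low dimension this cannot happen often. Part (c) of the next lemma makes that precise by the determinant argument known from least squares [16].

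**Lemma 2.** (Imitating the newest observation) *Let $x^1,x^2,\ldots$ be any sequence in a compact convex set, on which a seminorm has rank $k$ and diameter $D$. For each $t\ge1$ there are a number $\varepsilon_t\ge0$ and a measurable map $w\mapsto w'$ from $\mathbb R^{t+1}_{++}$ to $\mathbb R^t_{++}$ such that:*

*(a) for every bounded measurable $\varphi$ on $\mathbb R^t_{++}$,*

$$\big|\mathbb E_w[w_{t+1}\varphi(w')]-\mathbb E_w\varphi(w_1,\ldots,w_t)\big|\le2\varepsilon_t\operatorname{osc}\varphi;$$

*(b)* $\ \mathbb E_w\big[W_{t+1}\|z^{t+1}(w)-z^t(w')\|\big]\le6D\varepsilon_t$;

*(c) for every $T$ one has $\sum_{t<T}\varepsilon_t\le T\kappa(k,T)$, where*

$$\kappa(k,T):=\sqrt{\frac{(k+1)\log(1+2T)}{T}}.$$

**Proof.** By John's theorem [12], every norm in dimension $k$ is within a factor $\sqrt k$ of a Euclidean norm. So, if $D>0$, there is a linear map $A$ into $\mathbb R^k$ with

$$\|x\|\le D|Ax|\le\sqrt k\,\|x\|\qquad\text{for all }x.$$

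If $D=0$, take $A=0$; part (b) is then trivial. Put $a_s:=(1,A(x^s-x^1))\in\mathbb R^{k+1}$, so that $|a_s|^2\le k+1$.

For each value of $w_{t+1}$ apply Lemma 1 with $v=w_{t+1}a_{t+1}$, and set $w':=\Theta(w_1,\ldots,w_t)$. Denote the corresponding $q$ by $q_t$. Let $\varepsilon_t:=(\mathbb E_wq_t^2)^{1/2}$, where all $t+1$ weights are integrated out.

For (a), use Lemma 1(a) with $w_{t+1}$ fixed, multiply by $w_{t+1}$, and integrate. Since $\mathbb E_ww_{t+1}=1$ and $\mathbb E_ww_{t+1}^2=2$, the Cauchy-Schwarz inequality gives the bound $\sqrt2\,\varepsilon_t\operatorname{osc}\varphi$.

For (b), write $z':=z^t(w')$ and split $\rho=(\rho_0,\rho_1)\in\mathbb R\times\mathbb R^k$. The linear map $(\alpha,\zeta)\mapsto\zeta-\alpha A(z'-x^1)$ sends $a_s$ to $A(x^s-z')$, and hence sends $\sum_sw'_sa_s$ to 0. Applied to the identity in Lemma 1(b), it gives

$$A\big[W_{t+1}(z^{t+1}(w)-z')-\gamma w_{t+1}(x^{t+1}-z')+\rho_0(z'-x^1)\big]=\rho_1.$$

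The vector in brackets thus has seminorm at most $D|\rho_1|$. Therefore

$$W_{t+1}\|z^{t+1}(w)-z'\|\le D(\gamma w_{t+1}+|\rho_0|+|\rho_1|)\le2Dq_t\,(w_{t+1}+\sqrt2).$$

The right-hand side has mean at most $4\sqrt2\,D\varepsilon_t\le6D\varepsilon_t$.

For (c), let $M_t:=\mathrm{Id}+\sum_{s\le t}w_s^2a_sa_s^{\top}$. The matrix used in Lemma 1 is $M_{t+1}=M_t+vv^{\top}$. So $\det M_t=(1-q_t^2)\det M_{t+1}$, and

$$q_t^2\le\log\det M_{t+1}-\log\det M_t.$$

Sum over $t$, and use concavity of the logarithm, to get

$$\sum_{t<T}\varepsilon_t^2\le\mathbb E_w\log\det M_T\le(k+1)\log\frac{\mathbb E_w\operatorname{tr}M_T}{k+1}\le(k+1)\log(1+2T).$$

The Cauchy-Schwarz inequality completes the proof. $\square$

Lemma 2 holds for every sequence, so it applies to each realization of play. The first main result follows.

**Theorem 1.** (Rate under separate responses) *Let $X=\prod_iX_i$. Suppose the game is convex-concave for some $r$, and that (3) holds. Then Algorithm 1 satisfies, for every $T$,*

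$$\mathbb E\,V(\bar x^T)\le\mathbb E\,V_T\le\frac{V(x^1)}T+8\sum_{i\in I}r_iD_i\,\kappa(k_i,T). \tag{9}$$

*Further, put $D:=\sum_ir_iD_i$ and let $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all $T$, the number $V_T$ exceeds the right-hand side of (9) by at most $2D\sqrt{\log(T/\delta)/T}$. In particular, almost surely every accumulation point of $\{\bar x^T\}$ is a Nash equilibrium.*

**Proof.** Fix a realization of play and a stage $t$, with response rules $b_i$. Let $w$ be auxiliary weights, and abbreviate $z^t=z^t(w)$ and $z^{t+1}=z^{t+1}(w)$. For each $i$, Lemma 2 with the seminorm $\|\cdot\|_i$ provides a number $\varepsilon_{it}$ and modified weights $w^{(i)}$. Put $y_i:=b_i(w^{(i)})$. Then $y\in X$, because $X$ is a product. Proposition 1 gives

$$V(z^{t+1})\le L(z^{t+1},y)+\sum_ir_i\|z^{t+1}-z^t(w^{(i)})\|_i. \tag{10}$$

Since $W_{t+1}z^{t+1}=W_tz^t+w_{t+1}x^{t+1}$, convexity of $L(\cdot,y)$ gives

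$$W_{t+1}L(z^{t+1},y)\le W_tV(z^t)+w_{t+1}\sum_ir_i\varphi_i(w^{(i)}), \tag{11}$$

where

$$\varphi_i(\cdot):=L_i(x^{t+1})-L_i(b_i(\cdot),x_{-i}^{t+1}).$$

Every value of $b_i$ is a best response to some profile, so $\operatorname{osc}\varphi_i\le D_i$ by Proposition 1. Also $\varphi_i(\omega^i)=0$, whence $|\varphi_i|\le D_i$.

Multiply (10) by $W_{t+1}$, insert (11), and apply $\mathbb E_w$. Proposition 2 and Lemma 2(a),(b) yield

$$(t+1)V_{t+1}\le tV_t+\xi_{t+1}+8\sum_ir_iD_i\varepsilon_{it},\qquad\xi_{t+1}:=\sum_ir_i\,\mathbb E_w\varphi_i.$$

Here $|\xi_{t+1}|\le D$. Given the past, $x_i^{t+1}$ has the law of $b_i(w_1,\ldots,w_t)$ and is independent of $x_{-i}^{t+1}$. So $\xi_{t+1}$ has conditional mean zero. Summing, and using Lemma 2(c), we obtain for every realization

$$V_T\le\frac{V(x^1)}T+8\sum_ir_iD_i\,\kappa(k_i,T)+\frac1T\sum_{t=2}^T\xi_t. \tag{12}$$

Taking expectations proves (9). By the Azuma-Hoeffding inequality, the sum $\sum_{t=2}^T\xi_t$ exceeds $2D\sqrt{T\log(T/\delta)}$ with probability at most $(\delta/T)^2$. These probabilities add up to less than $\delta$ over $T\ge2$. As $\delta$ is arbitrary, $V(\bar x^T)\to0$ almost surely. The last claim follows from continuity of $V$. $\square$

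With coupling constraints the components of a response are correlated, and the term $\xi_{t+1}$ above need not have mean zero. Concavity of $L$ in its second argument takes the place of independence.

**Theorem 2.** (Rate under coupling constraints) *Suppose the game is convex-concave and that (4) holds. Then Algorithm 2 satisfies, for every $T$,*

$$\mathbb E\,V(\bar x^T)\le\mathbb E\,V_T\le\frac DT+16D\,\kappa(k,T). \tag{13}$$

*With probability at least $1-\delta$, simultaneously for all $T$, the number $V_T$ exceeds the right-hand side of (13) by at most $2D\sqrt{\log(T/\delta)/T}$. Almost surely, every accumulation point of $\{\bar x^T\}$ is a normalized equilibrium.*

**Proof.** From (4) and $L(y,y)=0$ we get $L\le D$ on $X\times X$. Also $|V(x)-V(x')|\le\|x-x'\|$. The formula

$$x\mapsto\min_{x'\in X}\{L(x',y)+\|x-x'\|\}$$

extends $L(\cdot,y)$ to a convex function on $\mathbb X$ that still satisfies (4).

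Fix a realization and a stage $t$, with response rule $b$. For $w\in\mathbb R^t_{++}$ take $y=b(w)$, and select the subgradient of least Euclidean norm of this extension at $z^t(w)$. This defines an affine function $\ell_w$, measurable in $w$, such that on $X$

$$\ell_w\le L(\cdot,b(w))\le V,\qquad\ell_w(z^t(w))=V(z^t(w)),\qquad|\ell_w(x)-\ell_w(x')|\le\|x-x'\|. \tag{14}$$

Since $0\le V\le D$, it follows that $|\ell_w|\le D$ on $X$.

Now take $w'$ from Lemma 2, write $z':=z^t(w')$, and abbreviate $z^t$ and $z^{t+1}$ as before. By (14),

$$V(z^{t+1})\le V(z')+\|z^{t+1}-z'\|\le\ell_{w'}(z^{t+1})+2\|z^{t+1}-z'\|$$

and

$$W_{t+1}\ell_{w'}(z^{t+1})\le W_tV(z^t)+w_{t+1}\ell_{w'}(x^{t+1}).$$

The function $w\mapsto\ell_w(x^{t+1})$ has oscillation at most $2D$. So, with $\bar\ell:=\mathbb E_w\ell_w$, Lemma 2 gives

$$(t+1)V_{t+1}\le tV_t+\bar\ell(x^{t+1})+16D\varepsilon_t.$$

The affine function $\bar\ell$ is determined by the past. So is $\bar y:=\mathbb E_wb(w)\in X$, which is the conditional mean of $x^{t+1}$. By (14) and concavity,

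$$\bar\ell(\bar y)\le\mathbb E_wL(\bar y,b(w))\le L(\bar y,\bar y)=0.$$

Hence $\bar\ell(x^{t+1})\le\xi_{t+1}:=\bar\ell(x^{t+1})-\bar\ell(\bar y)$. This variable has conditional mean zero, and $|\xi_{t+1}|\le D$. Sum over $t$ and finish as after (12). $\square$

Lemma 2 also bears on the question of Li and Tewari [17]. Consider one player with $N$ actions, who faces cost vectors $c^1,\ldots,c^T\in[0,1]^N$. Each vector may depend on the past, but not on his current draws. His *regret* is his total cost less $\min_j\sum_tc^t_j$.

Call his rule a *sampling rule* if, in every round, he draws nonnegative weights for the past rounds independently of the costs, minimizes the weighted past cost, and breaks ties uniformly. Unrestricted rules can achieve regret $O(\sqrt{T\log N})$. Sampling rules cannot, and exponential weights are nearly the best among them.

**Theorem 3.** (Optimal regret of sampling rules)

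*(a) With fresh independent exponential weights, the expected regret is at most $1+14\sqrt{NT\log(1+2T)}$.*

*(b) If $T\ge N\ge4$, every sampling rule has expected regret at least $\sqrt{NT}/11$ against some fixed cost sequence.*

**Proof.** (a) Apply Lemma 2 to the sequence $(c^t)$ with the seminorm $\|c\|:=\max_jc_j-\min_jc_j$. Its rank is $N-1$ and its diameter is at most 2. Let $U(c):=-\min_jc_j$ and $\Psi_t:=\mathbb E_w[W_tU(z^t)]$. We may draw the tie-breaking order before the weights, so that the action is again a function $b$ of the weights.

The action $j=b(w')$ is optimal against $z'=z^t(w')$. So $U(z^{t+1})\le-z_j^{t+1}+\|z^{t+1}-z'\|$, and

$$W_{t+1}U(z^{t+1})\le W_tU(z^t)-w_{t+1}c^{t+1}_{b(w')}+W_{t+1}\|z^{t+1}-z'\|.$$

Consequently,

$$\Psi_{t+1}\le\Psi_t-\mathbb E_wc^{t+1}_{b(w)}+14\varepsilon_t.$$

The term $\mathbb E_wc^{t+1}_{b(w)}$ has the same expectation as the player's cost in round $t+1$. Moreover $\Psi_1\le0$, and $\Psi_T\ge-\min_j\sum_tc_j^t$ by Jensen's inequality. Sum, use Lemma 2(c), and add 1 for the first round.

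(b) Let $m:=\lfloor N/4\rfloor$, so that $m\ge N/7$. Assign two actions to each of the levels $1,\ldots,m$. The remaining actions, at least half of all, have level 0. Split time into $m$ consecutive blocks, each of length at least $T/(2m)$. In block $l$ define *base costs* as follows:

- Actions below level $l$ cost 1.
- The two actions at level $l$ cost $(0,1)$ or $(1,0)$, according to an independent fair coin in each round. Call the one with the smaller total over the block its *winner*, taking the first in case of a tie.
- Actions above level $l$ cost the same as that winner.

The actual cost of an action is $(1-\eta)$ times its base cost plus $\eta/m$ times its level, where $\eta>0$ is small. All coins are tossed before play begins.

Consider a round in block $l$. If all weights vanish, the player chooses uniformly, and his mean base cost is at least $1/2$. Otherwise he never chooses above level $l$, since such actions have cost strictly more than the winner of block $l$ in every earlier round. His choice is then determined by his own draws and by the past costs at levels up to $l$. These are independent of the current coin. So again his expected base cost is at least $1/2$.

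The winner of the last block has, in every block, the base cost of that block's winner. A sum of $n$ fair signs has mean absolute value at least $\sqrt{n/2}$; see [25]. Hence the winner of a block of length $n$ has expected base cost at most $n/2-\sqrt{n/8}$ there. The expected regret is therefore at least

$$(1-\eta)\sqrt{mT}/4-\eta T,$$

which exceeds $\sqrt{NT}/11$ for small $\eta$. Some outcome of the coins gives at least this much. $\square$

## 5. Examples and lower bounds

The first four examples show what the rates mean in particular games. The last two show how far they can be improved. Note that $V(x^1)\le\sum_ir_iD_i$ in (9) whenever each player opens with a best response to some profile.

**Example 1:** (*Two-person zero-sum games*) Let $L_1=-L_2$ be convex-concave and $G$-Lipschitz in each variable, on sets of Euclidean diameter at most $R$. Then (3) holds with $\|x\|_i=2G|x_{-i}|$. Under Algorithm 1 the expected duality gap is $O(GR\sqrt{d\log T/T})$.

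For a matrix game of rank $k$ with entries in $[-1,1]$, one may take $k_i=k$ and $D_i\le4$. The expected gap is then at most $2/T+64\kappa(k,T)$, however many pure strategies there are. $\square$

**Example 2:** (*Cournot oligopoly*) Firms supply $g$ goods, and

$$L_i(x)=c_i(x_i)-\Big\langle a-C\sum_jx_j,\;x_i\Big\rangle,$$

with $C$ positive semidefinite and each $c_i$ continuous and convex. The game is convex-concave with $r_i=1$; see [7]. Condition (3) holds with

$$\|x\|_i=\max_{y_i,y_i'\in X_i}\Big\langle C\sum_{j\ne i}x_j,\;y_i-y_i'\Big\rangle,$$

which has rank at most $g$. Suppose the firms open with best responses. Then $O(g\,\epsilon^{-2}\log(g/\epsilon))$ rounds bring the expected gap below $\epsilon\sum_iD_i$. This count depends neither on the number of firms nor on their production costs. $\square$

**Example 3:** (*Lottery contests*) Let each $X_i\subset\mathbb R_+$ be a compact interval, and

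$$L_i(x)=c_i(x_i)-\frac{v_ix_i}{a+\sum_jx_j},$$

with $a>0$, $v_i>0$ and $c_i$ continuous and convex. For $r_i=1/v_i$ the sum $\sum_ir_iL_i$ is convex, and each $L_i$ is concave in $x_{-i}$. So the game is convex-concave; compare [6]. Theorem 1 applies with $k_i=1$, although no contestant knows the others' valuations. $\square$

**Example 4:** (*Priced constraints*) Separable coupling constraints can be handled by separate responses. Suppose the costs are Lipschitz and the game is convex-concave on all of $\prod_iX_i$. Let

$$X=\Big\{x\in\prod_iX_i:\ g(x):=\sum_ig_i(x_i)\le0\Big\},$$

where each $g_i:X_i\to\mathbb R^m$ has convex Lipschitz components. Suppose every component of $g(x^\circ)$ is at most $-\sigma<0$ for some $x^\circ\in X$. Choose $B>0$ with $L(\cdot,x^\circ)\ge-B$, and $\lambda\ge2B/\sigma$.

Add an auctioneer, with weight 1, who picks prices $p\ge0$ of sum at most $\lambda$ and has cost $-\langle p,g(x)\rangle$. Charge player $i$ the amount $\langle p,g_i(x_i)\rangle/r_i$. The enlarged game has no coupling constraints. Its Nikaidô-Isoda function

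$$L(x,y)+\langle p',g(x)\rangle-\langle p,g(y)\rangle$$

is convex in $(x,p)$ and concave in $(y,p')$. So Theorem 1 applies, with ranks at most $d+m$.

*If $(x,p)$ has gap at most $\epsilon$ in the enlarged game, then $\max_{y\in X}L(x,y)\le\epsilon$, and $x$ violates no constraint by more than $2\epsilon/\lambda$.*

**Proof.** Let $\nu\ge0$ be the largest violation at $x$. Restricting $y$ to $X$ shows that

$$\max_{y\in X}L(x,y)+\lambda\nu\le\epsilon.$$

The point $y=(\sigma x+\nu x^\circ)/(\sigma+\nu)$ lies in $X$. By concavity, $L(x,y)\ge-B\nu/\sigma\ge-\lambda\nu/2$. Both claims follow. $\square$

**Example 5:** (*Nearly linear dependence on dimension is necessary*) Let $X_1=[-1,1]^m$, let $X_2$ be the unit $\ell_1$-ball in $\mathbb R^m$, and let

$$L_1(x)=-L_2(x)=\langle x_2,x_1-\theta\rangle$$

with $\theta\in\{-1,1\}^m$ unknown. Here $d=2m$, $k_i=m$ and $D_i=4$. Player 1 breaks ties without regard to $\theta$, and player 2 answers with the first optimal vertex in a fixed order.

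*Consider any method, adaptive and possibly randomized, that submits $T$ profiles and learns only the best responses to them. If for every $\theta$ it finds a profile with gap below 1 with probability at least $1/2$, then $T\ge(m-1)/\log_2(2m)$.*

**Proof.** The value of the game is 0, so $V(x)\ge\max_j|x_{1j}-\theta_j|$. A profile with gap below 1 therefore reveals $\theta$. The responses of player 1 do not depend on $\theta$, and each response of player 2 takes one of $2m$ values. Once its random choices are fixed, the method thus has at most $(2m)^T$ possible outputs. For uniformly drawn $\theta$ it succeeds with probability at most $(2m)^T2^{-m}$. $\square$

By Theorem 1, Algorithm 1 reaches this accuracy in $O(m\log m)$ rounds.

**Example 6:** (*The bound on $V_T$ is sharp up to the logarithm*) Let $X_1=[-1,1]^m$, let $X_2$ be the probability simplex with barycenter $u$, and let

$$L_1(x)=-L_2(x)=\langle x_1,x_2-u\rangle.$$

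Here $k_i\le m$ and $D_i\le4$.

*If player 2 plays only vertices and $T\ge m\ge2$, then $V_T\ge\frac1{16}\sqrt{m/T}$ for every course of play.*

**Proof.** We have $V(x)\ge\sum_j|x_{2j}-1/m|$. Let $\pi_j$ be the frequency of vertex $j$, and let $\zeta_j$ be coordinate $j$ of $z_2^T(w)$. It suffices to show that $\mathbb E_w|\zeta_j-1/m|\ge1/(16\sqrt{mT})$.

If $|\pi_j-1/m|\ge1/(2m)$, this follows from Jensen's inequality. Otherwise $\zeta_j$ has a log-concave beta density, with variance

$$\sigma^2=\frac{\pi_j(1-\pi_j)}{T+1}\ge\frac1{16mT}.$$

A log-concave density on the line is bounded by $1/\sigma$; see [18, Lemma 5.5]. Hence the mean distance from $\zeta_j$ to any fixed point is at least $\sigma/4$. $\square$

Some limits of these results should be noted. Example 6 concerns $V_T$, and not the possibly smaller number $V(\bar x^T)$. We do not claim that the dependence $\epsilon^{-2}$ on accuracy is optimal among all methods that use best responses. Finally, Theorems 1 and 2 concern averages of play. The individual profiles $x^t$ need not converge, as matching pennies with pure responses shows.
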